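# Unavoidable Errors in Learning Predictive State Representations from a History

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a predictive state representation (PSR) can often be estimated consistently from one stream of data. We show that its predictions in general cannot. For any $\varepsilon<1/2$ we construct a family of rank three processes on three symbols with the following property. On almost every member, any given predictor almost surely misjudges a next-symbol probability by $\varepsilon$ at $\Omega(\log T)$ of the first $T$ steps. For rank $k\ge 8$, at least two observations, and policies whose action probabilities are bounded below, the best achievable almost sure error count is $\Theta(k^2|\mathcal A||\mathcal O|\log T)$, with constants depending only on $\varepsilon$. Predictors that use only the counts of sequences of length $o(\log t)$ and the last $\sqrt t$ symbols do much worse. For each $\delta>0$, a rank three family forces them to make $T^{1/2-\delta}$ errors.

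## 1. Introduction

An agent in an unknown environment usually gets one history, and must learn from it while predicting how it will continue. A basic goal is that the predictions become correct and then stay correct. For a finite Markov chain, counting transitions achieves this.

Predictive state representations and observable operator models describe a much richer class of systems with finitely many parameters (Littman et al., 2001; Jaeger, 2000). These parameters are determined by the probabilities of short sequences, so one might expect counting to work here too.

Wiewiora (2005) and Wolfe et al. (2005) take this approach to learning from a single history. Wiewiora argues that test frequencies converge almost surely and that short tests suffice to recover a model. Spectral algorithms use similar statistics (Boots et al., 2011; Hsu et al., 2012). However, a growing history keeps presenting rarer situations, and convergence of the parameters does not say whether the model is ready for them in time.

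The problem of making predictions converge almost surely was posed by Cover (1975). Bailey (1976) showed that it has no solution for general ergodic processes. Ryabko (1988) and Györfi et al. (1998) give counterexamples built on Markov chains with infinitely many states. Morvai and Weiss (2005) solve the problem when conditional probabilities depend continuously on the past. For finite hidden Markov models, Han et al. (2024) determine the optimal expected error at a given time.

In this work we settle the problem for processes of finite rank. It has no solution even at rank three, and even when the process resets itself, mixes rapidly and has only two unknown parameters. We then determine how many large errors are unavoidable: the count is proportional to the number of PSR parameters times $\log T$. Finally, we show that a learner restricted to short test frequencies and the recent past can be forced to make nearly $\sqrt T$ such errors.

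We borrow Ryabko's plan of hiding a fresh bit at each of infinitely many levels. Storing infinitely many bits in a real parameter of an automaton goes back to Rabin (1963). The new step is a valid three-dimensional linear model that reaches each level before the data reveal the bit stored there.

### 1.1. Processes and Policies

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, and put $\mathcal U=\mathcal A\times\mathcal O$. A *process* assigns to each string $w$ over $\mathcal U$ the probability $P(w)$ of its observations given its actions. Thus $P\ge0$, the empty string has value 1, and $\sum_oP(wao)=P(w)$ for each $a$. An autonomous process has a single action, which we omit.

The *rank* of $P$ is the dimension of the span of the functions $g\mapsto P(hg)$. It equals the number of core tests in a minimal linear PSR (Singh et al., 2004).

A policy $\pi$ gives a distribution on actions after each history. We write $\pi(w)$ for the product of its action probabilities along $w$. A policy is *exploring* if its action probabilities are all at least some $\eta>0$.

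### 1.2. Predictors and Errors

A *predictor* receives the history $h_t$ and the next action $a$, and outputs a distribution $\hat P(\cdot\mid h_t,a)$ on observations. It may use an independent random seed and unlimited computation. Its error and its error count are

$$e_t=\max_o\big|\hat P(o\mid h_t,a)-P(o\mid h_t,a)\big|,\qquad N_\varepsilon(T)=\#\{t<T:e_t\ge\varepsilon\}.$$

Throughout, $0<\varepsilon<1/2$. The letter $C$ denotes absolute constants that may change from line to line.

In our lower bounds the process is drawn once, at random, from a family known to the predictor. By Fubini's theorem, an almost sure conclusion then holds for almost every fixed member of the family.

## 2. Lock Processes

Fix $0<\beta\le1/100$ and let $\rho=\beta/4$. The observations are two signs, $+1$ and $-1$, and a reset symbol $\#$. A *secret* is an infinite sign sequence $\sigma=\sigma_1\sigma_2\cdots$. A *random secret* consists of independent fair signs. Define

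$$X_n=\sum_{i\ge0}\beta^i\sigma_{n+1+i},\qquad Y_n=\sum_{i\ge0}\rho^i|X_{n+i}|.$$

The sign of $X_n$ is $\sigma_{n+1}$, and both $|X_n|$ and $Y_n$ lie in $[1-2\beta,1+2\beta]$.

Each sign $u$ acts on $\mathbb R^3$ by the linear map

$$D_u(s,x,y)=\Big(\rho s,\ \frac{x-us}{4},\ y-ux\Big).$$

For a sign string $w$, apply these maps in order to $(1,X_0,Y_0)$, and let $y(w)$ be the last coordinate of the result. The *level* of $w$ is the length of its longest common prefix with $\sigma$.

**Lemma 1**

*(a) The string $\sigma_1\cdots\sigma_n$ leads to the vector $\rho^n(1,X_n,Y_n)$.*

*(b) If $w$ has level $m$, then $0.9\rho^m\le y(w)\le3\rho^m$.*

*(c) Let $\sigma'$ agree with $\sigma$ in its first $n$ signs, and let $y'$ be defined from $\sigma'$. If $w$ begins with $\sigma_1\cdots\sigma_m$, where $0\le m\le n$, then $|y(w)-y'(w)|\le6\rho^m\beta^{n-m}$.*

**Proof:** Part (a) follows by induction from $X_n=\sigma_{n+1}+\beta X_{n+1}$ and $Y_n=|X_n|+\rho Y_{n+1}$. It gives (b) when $w$ is a prefix of $\sigma$.

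Otherwise, symbol $m+1$ of $w$ is $-\sigma_{m+1}$. Write the vector $i$ steps after this symbol as $\rho^m(s_i,x_i,y_i)$. Then

$$s_i=\rho^{i+1},\qquad |x_0|=\frac{|X_m|+1}4\le0.505,\qquad y_0=Y_m+|X_m|\in[1.96,2.04].$$

Summing the inequalities $|x_{i+1}|\le(|x_i|+s_i)/4$ gives $\sum_i|x_i|<0.7$. Since $|y_{i+1}-y_i|=|x_i|$, every $y_i$ lies in $[1.2,2.8]$. This proves (b).

For (c), we have $|X_i-X_i'|\le2.04\beta^{n-i}$ for $i\le n$. Unrolling the recursion for $Y_m$ as far as index $n$ gives

$$|Y_m-Y_m'|\le2.04\beta^{n-m}\sum_{i\ge0}4^{-i}=2.72\beta^{n-m}.$$

After $m$ symbols the two vectors differ by $\rho^m(0,X_m-X_m',Y_m-Y_m')$. Each further symbol divides the middle coordinate of this difference by 4. The last coordinate therefore changes by at most $\frac43\cdot2.04\rho^m\beta^{n-m}$ in total. □

**Definition 1** *Let $v_\sigma=(1,X_0,Y_0)/Y_0$, and define*

$$M_u=\frac{1-\beta}2D_u\quad(u=\pm1),\qquad M_\#(s,x,y)=\beta y\,v_\sigma .$$

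*The lock process $P_\sigma$ assigns to a string the last coordinate of the vector obtained by applying its maps, in order, to $v_\sigma$.*

The sum of the three maps preserves the last coordinate, and all values are positive by Lemma 1. So $P_\sigma$ is a process. The secret enters only through the first two coordinates of $v_\sigma$.

After any history, $\#$ has probability $\beta$ and returns the process to its initial state. The history thus splits into independent *runs*, each a sign string followed by $\#$. A run begins with the sign string $w$ with probability

$$\Big(\frac{1-\beta}2\Big)^{|w|}\frac{y(w)}{Y_0},\tag{1}$$

and equals $w\#$ with $\beta$ times this probability. By Lemma 1(b), every symbol has conditional probability at least $\kappa=\beta/30$ after every history.

Put $\lambda=(1-\beta)\beta/8$, so that $\lambda\ge\beta/9$. A run begins with $\sigma_1\cdots\sigma_n$ with probability

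$$p_n=\lambda^nY_n/Y_0\in[\lambda^n/2,\,2\lambda^n].\tag{2}$$

When the run so far is exactly $\sigma_1\cdots\sigma_n$, the next symbol satisfies

$$\Pr(\sigma_{n+1})\le\beta,\qquad\Pr(-\sigma_{n+1})\ge1-2\beta.\tag{3}$$

A prediction at such a moment amounts to a *guess* of $\sigma_{n+1}$. We take the guess to be $+1$ if the predicted probability of $+1$ is at most $1/2$, and $-1$ otherwise. By (3), a wrong guess is an error of at least $1/2-2\beta$.

The construction separates two time scales. The sign $\sigma_{n+1}$ moves the parameters by about $\beta^n$, so detecting it by averaging takes about $\beta^{-2n}$ runs. The process asks for it after only about $(8/\beta)^n$ runs.

### 2.1. Rank and Test Frequencies

Lock processes are easy instances of parameter estimation. Recall that a minimal set of core tests is in *regular form* if each of them is empty or extends another by one symbol (Wiewiora, 2005).

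**Theorem 1** *Every lock process has rank three, and the empty test, $+$ and $++$ are core tests in regular form. Its empirical frequencies converge almost surely to the probabilities of a stationary ergodic process $\bar P_\sigma$ of rank three. For fixed $\beta$, the third singular value of the matrix $(\bar P_\sigma(hg))_{|h|,|g|\le2}$ is bounded away from zero over all secrets.*

**Proof:** The rank is at most three by construction. Up to nonzero factors, the three tests evaluate the independent linear forms $y$, $y-x$ and $y-5x/4+s/4$. The map $E=(D_{-1}-D_{+1})/2$ sends $(s,x,y)$ to $(0,s/4,x)$. So $v,Ev,E^2v$ are independent whenever $v$ has a nonzero first coordinate. Histories of length at most two therefore span $\mathbb R^3$ from any such $v$, including $v_\sigma$.

The vector $\bar v=\beta\sum_{i\ge0}(M_{+1}+M_{-1})^iv_\sigma$ is a mixture of normalized reachable states, and is fixed by the sum of the three maps. It defines a stationary process $\bar P_\sigma$. This process is mixing, since it resets with probability $\beta$ at every step. After its first reset it has law $P_\sigma$, so the ergodic theorem gives convergence of the frequencies.

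The first coordinate of $\bar v$ is positive, so the stated matrix has rank three. The matrix depends continuously on $\sigma$, and the set of secrets is compact. □

Regression on these core tests therefore recovers the exact PSR parameters in the limit, almost surely.

## 3. A Limit on Prediction

Let $\tau_n$ be the first time at which the current run equals $\sigma_1\cdots\sigma_n$, with $\tau_0=0$. We call the part of the history from $\tau_{n-1}$ to $\tau_n$ the $n$th *epoch*. Given the secret, the state at $\tau_n$ is deterministic, so the epochs are independent. We first show that an epoch says little about the later signs.

**Lemma 2** *There is an absolute constant $C_0$ such that the following holds for all sufficiently small $\beta$. If $\sigma$ and $\sigma'$ agree in their first $n\ge1$ signs, then the laws $Q$ and $Q'$ of the $n$th epoch under these secrets satisfy*

$$\sum_zQ(z)^2/Q'(z)\le e^{C_0\beta}.$$

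**Proof:** A *trial* is a run that is stopped early, as a success, if it reaches $\sigma_1\cdots\sigma_n$. A failed trial is a complete run $w\#$ of some level $m<n$. This level is the same under both secrets.

By (1) and Lemma 1, the likelihood ratio of a failure of level $m$ is within $C\beta^{n-m}$ of 1. By (2), the likelihood ratio of a success is within $C\beta$ of 1, because all the $Y_i$ and $Y_i'$ lie in $[1-2\beta,1+2\beta]$. Level $m$ has probability at most $2\lambda^m$. The chi-square divergence $\chi$ of one trial therefore satisfies

$$\chi\le C\Big(\lambda^n\beta^2+\sum_{m<n}\lambda^m\beta^{2(n-m)}\Big)\le C\lambda^n\Big(\beta^2+\sum_{i\ge1}(9\beta)^i\Big)\le C\beta\lambda^n .$$

The second moment of the likelihood ratio of a trial, under $\sigma'$, is $1+\chi$. The success contributes $a=p_n^2/p_n'\ge\lambda^n/8$ to it. For independent trials continued until the first success, the second moment is thus

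$$\sum_{i\ge0}(1+\chi-a)^ia=\frac a{a-\chi}\le1+C\beta .$$

The $n$th epoch first completes a trial that has already reached $\sigma_1\cdots\sigma_{n-1}$. Both this prefix and the completed trial have likelihood ratio within $C\beta$ of 1. Hence so does the completion, conditional on the prefix. If this trial fails, independent trials follow until a success. The second moment for the epoch is at most $(1+C\beta)^2$. □

**Theorem 2** *Fix $\varepsilon<1/2$ and let $\beta$ be sufficiently small. On a lock process with a random secret, every predictor satisfies*

$$\liminf_{T\to\infty}\frac{N_\varepsilon(T)}{\ln T}\ge\frac1{4\ln(10/\beta)}\qquad\text{almost surely.}$$

**Proof:** Take $\beta$ small enough that Lemma 2 applies, $C_0\beta\le1/16$, and $1/2-2\beta\ge\varepsilon$. Let $B_J$ be the event that fewer than $J/4$ of the guesses at $\tau_0,\dots,\tau_{J-1}$ are wrong.

Let $\mathbb P$ be the joint law of the secret, the seed and the first $J$ epochs. Define a second law $\mathbb Q$ that draws the secret and the seed in the same way. It then draws the epochs independently, taking the $n$th from its law under the truncated secret

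$$\sigma^{(n)}=(\sigma_1,\dots,\sigma_n,+1,+1,\dots).$$

Under $\mathbb Q$, the sign $\sigma_{n+1}$ is independent of the seed, the earlier signs and the first $n$ epochs, taken together. The guesses are therefore wrong independently with probability $1/2$. Hoeffding's inequality gives $\mathbb Q(B_J)\le e^{-J/8}$.

Given the secret, both laws are products over epochs. Lemma 2 thus gives $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{C_0\beta J}$. By Cauchy–Schwarz,

$$\mathbb P(B_J)\le\big(e^{C_0\beta J}e^{-J/8}\big)^{1/2}\le e^{-J/32}.$$

By Borel–Cantelli, only finitely many $B_J$ occur.

Runs have mean length $1/\beta$, so Wald's identity and (2) give $\mathbb E\tau_J\le2\beta^{-1}(9/\beta)^J$. By Markov's inequality and Borel–Cantelli, $\tau_J<(10/\beta)^J$ for all large $J$. Taking $J=\lfloor\ln T/\ln(10/\beta)\rfloor$ gives $N_\varepsilon(T)\ge J/4$ for all large $T$. □

**Corollary 1** *Theorem 2 also holds for the stationary processes $\bar P_\sigma$. In particular, no predictor has $e_t\to0$ almost surely on all stationary ergodic rank three processes on three symbols.*

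**Proof:** A stationary history consists of a finite string $g$, ending with the first reset, followed by a history drawn from $P_\sigma$. For each of the countably many $g$, apply Theorem 2 to the predictor $h\mapsto\hat P(\cdot\mid gh)$. □

### 3.1. Higher Ranks

A rank $k$ PSR has on the order of $k^2|\mathcal U|$ parameters. A constant fraction of them can hold independent secrets.

**Theorem 3** *For each $\varepsilon<1/2$ there is a $c_\varepsilon>0$ with the following property. For all $k\ge8$, all $\mathcal A$, and all $\mathcal O$ with $|\mathcal O|\ge2$, there is a random process of rank at most $k$ on which every predictor, under every exploring policy, satisfies*

$$\liminf_{T\to\infty}\frac{N_\varepsilon(T)}{\ln T}\ge c_\varepsilon k^2|\mathcal U|\qquad\text{almost surely.}$$

**Proof:** Take $\beta$ from Theorem 2, and choose $d\ge0$ with $k/16<2^d\le k/8$. Name two of the observations 0 and 1. Draw an independent random secret for each address $(\alpha,u,\alpha')$, where $\alpha,\alpha'\in\{0,1\}^d$ and $u\in\mathcal U$. There are at least $k^2|\mathcal U|/256$ addresses. The process repeats the following cycle, ignoring actions except in stage 2.

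1. Emit $d$ fair bits, forming $\alpha$.
2. Emit a uniform observation. Together with the current action it forms $u$.
3. Emit $d$ fair bits, forming $\alpha'$.
4. Emit one run of the lock at $(\alpha,u,\alpha')$, writing $+1$ as 0, $-1$ as 10, and $\#$ as 11.

We bound the rank by spanning all conditional laws of the future. Stages 1 and 2 give at most $2^{d+1}-1$ laws, one for each prefix of $\alpha$.

At a codeword boundary in stage 4, the law of the future is a linear function of the lock's state. This function is the same for all addresses, because $M_{\pm1}$ do not depend on the secret and a reset begins a new cycle. These laws need three dimensions, and the laws in the middle of a codeword need three more.

In stage 3 with $r\ge1$ bits left, the law is a combination of functions that emit a fixed $r$-bit string and then follow one of the three boundary functions. This needs $3\cdot2^r$ dimensions. The total is

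$$(2^{d+1}-1)+6+3(2^{d+1}-2)=8\cdot2^d-1<k.$$

Now generate an infinite history for each lock in advance, and let stage 4 read its next unused run. Fix an address, and regard all randomness other than its secret and its history as a seed. Just before one of its symbols is read, the predicted probability of 0 is a function of that seed and the symbols already read from this lock. The true probability of 0 is the lock's probability of $+1$. So the count of wrong guesses in the proof of Theorem 2 applies to this lock.

Almost surely the first $n$ cycles take $O(n)$ steps. Each cycle selects the given address with conditional probability at least $\eta/(4^d|\mathcal O|)$. By the martingale strong law, $\Omega(T)$ symbols of this lock have been read by time $T$. It therefore contributes at least $(1-o(1))\ln T/(4\ln(10/\beta))$ errors. Different locks contribute at different times, so we may take $c_\varepsilon=1/(1024\ln(10/\beta))$. □

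## 4. A Matching Predictor

We now show that Theorem 3 is tight. The method is the standard one of weighting a countable collection of approximating models (Barron & Cover, 1991). Related covering arguments for PSRs appear in Liu et al. (2023).

Write $\|\cdot\|$ for the sum of the absolute entries. Let $\mathcal P(k,r)$ be the set of parameters $(q,\{A_u\})$, consisting of a row vector and $k\times k$ matrices, all of norm at most $r$, that meet two conditions. First, $P(w)=qA_w\mathbf 1$ is a process, where $A_w$ is the product along $w$. Second,

$$\sum_{|w|=n}\pi(w)\|A_w\|\le r\qquad\text{for all }n\ge0\text{ and all policies }\pi.\tag{4}$$

There are $d_k=k^2|\mathcal U|+k$ parameters.

**Mixture Predictor**

1. For all integers $k,r,j\ge1$, cover $[-r,r]^{d_k}$ by a grid of cubes of side $2^{-j}j^{-2}$.
2. Select one member of $\mathcal P(k,r)$ from each cube that meets it. Share the weight $2^{-k-r-1}/(j(j+1))$ equally among the selected processes.
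3. Give the remaining weight to the process with uniform independent observations. Let $\xi$ be the resulting mixture.
4. Predict $\hat P(o\mid h,a)=\xi(hao)/\xi(h)$.

**Theorem 4** *On every process of rank $k$, under every policy, the mixture predictor satisfies*

$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t<T}e_t^2\le d_k\qquad\text{almost surely.}$$

*In particular, $\limsup_T N_\varepsilon(T)/\ln T\le2k^2|\mathcal U|/\varepsilon^2$.*

**Proof:** Choose a basis $P_1,\dots,P_k$ of conditional laws for the span of all conditional laws of $P$. Let $q$ hold the coordinates of $P$, and let row $i$ of $A_u$ hold those of $g\mapsto P_i(ug)$. Then $P(w)=qA_w\mathbf 1$.

Row $i$ of $A_w$ is $P_i(w)$ times the coordinate vector of a conditional law. These coordinate vectors are bounded, because conditional laws have supremum norm one and the span has finite dimension. Since $\sum_{|w|=n}\pi(w)P_i(w)=1$, the parameters lie in $\mathcal P(k,r)$ for some $r$.

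Suppose that another member of $\mathcal P(k,r)$ differs from them by at most $\gamma$ in each entry. Telescope $A_w-A_w'$ over the $n$ positions of $w$, and apply (4) to the suffix and then the prefix of each term. This gives

$$\sum_{|w|=n}\pi(w)|P(w)-P'(w)|\le kr\gamma+nr^3k^2|\mathcal O|\gamma .$$

Let $P^{(j)}$ be the process selected from our cube at scale $j$, and take $n=2^j$. The right side is $O(j^{-2})$, and hence so is the probability that $P^{(j)}(h_n)<P(h_n)/2$. By Borel–Cantelli and our choice of weights, almost surely

$$\ln\frac{P(h_n)}{\xi(h_n)}\le d_k\ln n+O(\ln j)\qquad(n=2^j\to\infty).\tag{5}$$

Let $b_t=\sum_o\big(P(o\mid h_t,a)\hat P(o\mid h_t,a)\big)^{1/2}$, where $a$ is the action taken. The squared total variation distance between these two distributions is at most $1-b_t^2$, so $e_t^2\le-2\ln b_t$. The sequence

$$W_n=\sqrt{\xi(h_n)/P(h_n)}\ \prod_{t<n}b_t^{-1}$$

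is a nonnegative martingale, and so is almost surely bounded. Therefore

$$\sum_{t<n}e_t^2\le\ln\frac{P(h_n)}{\xi(h_n)}+2\ln W_n\le\ln\frac{P(h_n)}{\xi(h_n)}+O(1).$$

Combine this with (5), rounding $T$ up to a power of two. □

This predictor does not need to know the rank. We make no claim that it can be computed efficiently.

## 5. Learning from Test Frequencies

The usual PSR algorithms reduce the data to frequencies of short sequences, fit a model to them, and update its state along the observations. The following class allows any fitting procedure, and allows the tests to grow in length.

**Definition 2** *A predictor is frequency-based if, for some function $L(t)=o(\ln t)$, its output at time $t$ is determined by $t$, its seed, the counts in $h_t$ of all sequences of length at most $L(t)$, and the last $\lceil\sqrt t\rceil$ symbols.*

This includes the regression and spectral algorithms cited in the introduction, with fixed tests, when the state is computed from at most $\lceil\sqrt t\rceil$ recent symbols. It does not include predictors that filter the entire history.

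### 5.1. Blocks

Deep runs contribute to the counts of short sequences. We must show that their contribution is lost in the fluctuations of the other runs.

Fix $L\ge1$. A *block* is a string in which $\#^L$ occurs exactly once, at the end. Given the secret, the history splits into independent, identically distributed blocks $b_1,b_2,\dots$. For a block $b$, let $z(b)$ be the vector that counts, for each sequence of length at most $L$, its occurrences in $\#^Lb$ that end inside $b$.

The next lemma uses a binomial component to smooth a sum, a familiar device from the coupling of random walks (Lindvall, 1992).

**Lemma 3** *Let $\mu$ and $\mu'$ be the laws of a block under two secrets, and put $\Delta=\sum_b|b|\,|\mu(b)-\mu'(b)|$. The two laws of $z(b_1)+\dots+z(b_N)$ are within $3\Delta\sqrt{N/\kappa^{2L+1}}$ in $\ell_1$ distance.*

**Proof:** Call a block *short* if its length is at most $2L+1$. Write a longer block as $b=ugr$, where $u$ is one symbol and $|g|=L$. Let $\hat g$ be the block obtained by appending resets to $g$. Then $u\hat g$ and $\hat g$ are short blocks, and $gr$ is a block. Comparing occurrences according to where they end gives

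$$z(ugr)=z(u\hat g)+z(gr)-z(\hat g).$$

Put $z_0=z(\#^L)$. Repeating this identity writes $z(b)-z_0$ as a sum of at most $2|b|$ terms $\pm(z(b')-z_0)$ with $b'$ short.

Let $\nu$ be the law of the sum of $z$ over $N-1$ independent blocks, each drawn from $\mu$ or $\mu'$. Every short block has probability at least $c=\kappa^{2L+1}$ under both laws. Fix a short $b'\ne\#^L$. We may sample each block by making, with probability $2c$, a fair choice between $b'$ and $\#^L$, and otherwise drawing from the remainder of its law.

Let $R$ be the number of fair choices. Given everything except their outcomes, the sum is a constant plus $z(b')-z_0$ times a $\mathrm{Binomial}(R,1/2)$ variable. Shifting that binomial by one changes its law by at most $2/\sqrt{R+1}$ in $\ell_1$. Also $\mathbb E[1/(R+1)]\le1/(2cN)$. So shifting $\nu$ by $z(b')-z_0$ changes it by at most $2/\sqrt{2cN}$. Writing $\nu_z$ for $\nu$ shifted by $z$, we obtain

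$$\|\nu_{z(b)}-\nu_{z_0}\|_1\le3|b|/\sqrt{cN}\qquad\text{for every block }b.$$

Now replace $\mu$ by $\mu'$ in the $N$ summands, one at a time. Each replacement changes the law of the sum by $\sum_b(\mu'(b)-\mu(b))(\nu_{z(b)}-\nu_{z_0})$, which has norm at most $3\Delta/\sqrt{cN}$. □

### 5.2. Counting Errors

**Theorem 5** *Fix $\varepsilon<1/2$ and $0<\delta<1/2$, and let $\beta$ be sufficiently small. On a lock process with a random secret, every frequency-based predictor almost surely satisfies*

$$N_\varepsilon(T)\ge T^{1/2-\delta}\qquad\text{for all large }T.$$

**Proof:** Put $\gamma=\delta/3$. Take $\beta$ with $1/2-2\beta\ge\varepsilon$ and $\beta^\gamma\le1/9$, so that $\lambda\ge\beta^{1+\gamma}$. For each large integer $j$, form blocks using $L=\max(1,\max_{t\le4^j}L(t))=o(j)$, and set

$$H=L\beta^{-L},\qquad\ell=\lceil j^2H\rceil,\qquad T_j=2^{j+2}\ell,\qquad K=\lceil\sqrt{T_j}\rceil .$$

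Then $\ell=2^{o(j)}$, $T_j=2^{j+o(j)}\le4^j$ and $K=2^{j/2+o(j)}$. Let $n$ be the least integer with $\beta^n\le2^{-(1/2+\gamma)j}$, and let $m=\lceil\sqrt j\rceil$.

Any $L$ consecutive symbols are all resets with probability $\beta^L$, so $\Pr(|b|>x)\le2e^{-x/H}$. By Borel–Cantelli, for all large $j$ each of the first $2^{j+1}$ blocks has length at most $\ell$.

We next compare $\sigma$ with the truncated secret $\sigma^{(n)}$. By (1) and Lemma 1(c), applied with the empty prefix, their laws for one run are within $C\beta^n$ in $\ell_1$. The first $\ell$ symbols depend on at most $\ell$ runs. Splitting the blocks at length $\ell$ therefore gives

$$\Delta\le C\ell^2\beta^n+CHe^{-j^2/2}\le2^{-(1/2+\gamma)j+o(j)}.$$

For $2^j\le N<2^{j+1}$, define the *view*

$$V_N=\Big(b_1,\ \sum_{i=2}^{N-K}z(b_i),\ b_{N-K+1},\dots,b_N\Big).$$

Its components are independent given the secret. By Lemma 3, its laws under $\sigma$ and $\sigma^{(n)}$ are within

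$$(K+1)\Delta+3\Delta\sqrt{N/\kappa^{2L+1}}\le2^{-\gamma j+o(j)}.\tag{6}$$

The view determines the length of $b_1\cdots b_N$. Suppose this length is at most $T_j/2$. For $n\le i<n+m$, consider the guess that the predictor would make after the history $b_1\cdots b_N\sigma_1\cdots\sigma_i$. By Definition 2, it is a function of $V_N$, the seed and $\sigma_1,\dots,\sigma_i$. If the length exceeds $T_j/2$, define these guesses to be $+1$ instead. As shown above, this case almost surely arises for only finitely many $j$.

Call $N$ *safe* if all $m$ guesses are right. If the view were drawn under $\sigma^{(n)}$, this would have probability exactly $2^{-m}$. By (6),

$$\Pr(N\text{ is safe})\le2^{-m}+2^{-\gamma j+o(j)},$$

which is summable in $j$. By Markov's inequality and Borel–Cantelli, for all large $j$ at least $2^{j-1}$ of the indices $N$ are unsafe.

If $N$ is unsafe and block $N+1$ begins with $\sigma_1\cdots\sigma_{n+m}$, the predictor makes an error of at least $\varepsilon$ in that block. Given the secret and the seed, safety is determined by the first $N$ blocks. The blocks following successive unsafe indices thus give independent trials, each with success probability

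$$p_{n+m}\ge\tfrac12\beta^{(1+\gamma)(n+m)}\ge2^{-(1/2+2\gamma)j-o(j)}.$$

The Chernoff bound and Borel–Cantelli give $N_\varepsilon(T_j)\ge2^{(1/2-2\gamma)j-o(j)}$ for all large $j$. For general $T$, take the largest $j$ with $T_j\le T$. Then $T=2^{j+o(j)}$, and the claim follows from $2\gamma<\delta$. □

**Corollary 2** *On the rank three processes of Theorem 5, the total squared error of every frequency-based predictor is almost surely $\Omega(T^{1/2-\delta})$, while that of the mixture predictor is almost surely at most $(30+o(1))\ln T$.*

**Proof:** Apply Theorem 5, and Theorem 4 with $k=|\mathcal U|=3$. □

## 6. Examples

Our first example is a Bayesian who knows $\beta$ and uses the correct prior on secrets. Theorem 1 shows that the history determines the process in the limit. By Theorem 2, the Bayesian's predictions are nevertheless wrong by nearly $1/2$ infinitely often.

The second example is a control problem. At each step the agent bets on a sign, and is rewarded if the lock emits that sign. Bets do not affect the observations, so the rank is still three. At time $\tau_n$, betting on $-\sigma_{n+1}$ is better than the other bet by at least $1-3\beta$. Treat the negative of the bet as a guess. For small $\beta$, the proof of Theorem 2 shows that every agent almost surely takes the worse action at $\Omega(\log T)$ of these times before $T$. Exploration cannot help, since all agents see the same observations.

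Finally, read the three symbols as actions in an environment with one observation. A lock is then a rank three linear policy in the sense of Wiewiora (2005). So no observer can almost surely learn to predict the actions of every rank three policy.

## 7. Conclusion

Finite rank does not ensure that predictions can be learned almost surely from a history. Large errors can recur forever at rank three, even though the parameter estimates converge. For a fixed error threshold, rank $k\ge8$, at least two observations and an exploring policy, the optimal number of such errors is of order $k^2|\mathcal U|\log T$. Our bounds do not determine the dependence on the threshold.

The results also bear on the choice of algorithm. Short tests identify a PSR, but their frequencies can discard information that prediction needs. On a uniformly conditioned family of rank three, keeping only these frequencies and the recent past raises the number of large errors from logarithmic to nearly $\sqrt T$.
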